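# An Optimal Approximation Algorithm for Steiner Multicuts in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Steiner multicut* problem we are given an undirected graph with edge capacities and $k$ sets of nodes. We must remove edges of minimum total capacity so that no set stays inside one connected component.

We give a deterministic polynomial-time $O(\log k)$ approximation algorithm for planar graphs, with no restriction on the sizes of the sets. Unless P = NP, this ratio is optimal up to a constant factor. It improves the $O(\log T\log k)$ bound inherited from general graphs, where $T$ is the number of terminals.

The Steiner flow relaxation cannot give this ratio: we show that its gap is $\Omega(\log^2 k)$ on planar grids. Our main tool is instead a covering theorem. Every rooted planar graph has a polynomial-size family of node sets, all avoiding the root, such that any node set avoiding the root is covered by members whose total cut capacity is at most a constant times its own.

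## 1 Introduction

**Steiner Multicuts in Planar Graphs**

Klein, Plotkin, Rao and Tardos [12] introduced the Steiner multicut problem and gave an $O(\log^3(kt))$ approximation algorithm, where $t$ is the size of the largest set. Following Nagarajan and Ravi [15], Gupta, Nagarajan and Ravi [9] improved the ratio to $O(\log T\log k)$, where $T$ is the number of terminals.

One logarithm is unavoidable, because the problem contains set cover even on a star [15]. Take a leaf for each set of the cover instance, and for each element a terminal set consisting of the center and the leaves that cover it. Hence a ratio of $o(\log k)$ would imply P = NP [6].

When all sets are pairs, planarity removes the logarithm that comes from network decomposition, and the ratio becomes a constant [11, 18]. It is natural to ask whether planarity also removes this logarithm for larger sets. To our knowledge, no improvement over the general bound was known for planar graphs and sets of unrestricted size. A single logarithm was known for trees [9] and for some restricted classes, such as series-parallel graphs of bounded depth [14].

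In this paper we give an $O(\log k)$ approximation algorithm for all planar graphs (Theorem 3.1). This determines the approximability of the planar problem up to a constant factor. The algorithm also separates any fixed fraction, less than one, of the sets at a constant times the optimal cost of separating all of them.

**Covering a Cut**

Cuts in a planar graph are unions of cycles in its dual. Algorithms for planar ratio cuts use this to search over cycles [17, 16, 4]. The number of separated sets is a difficult objective for such a search, since a cycle may cut off many terminals of one set.

We show that, for the purpose of *enclosing* terminals, polynomially many cycles suffice (Theorem 2.1). They can be listed without looking at the terminals. One consequence is a constant-factor approximation for the minimum-ratio Steiner cut in a planar graph when all sets share a node.

Enclosing a terminal does not separate its set if the whole set is enclosed. To deal with this we first buy cheap cycles around clusters of sets, and join these cycles by the prize-collecting clustering of Bateni, Hajiaghayi and Marx [2]. That procedure was previously applied in the dual graph for planar multiway cut [1].

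The proof of the covering theorem adapts two ideas from other areas. One is the symmetric game behind maximal and stable lotteries in social choice [7, 3]. The other is the decomposition of a curve into almost straight pieces at many scales [10, 5].

**Flows and Cuts**

The algorithms of [12, 15, 9] round a relaxation whose dual is a packing of Steiner trees. For pairs in planar graphs this relaxation has a constant gap [18]. We show that for sets the gap is $\Omega(\log^2 n)$ on an $n$-node grid with polynomially many sets (Theorem 4.1). This matches the general upper bound. The gap between concurrent Steiner flow and minimum-ratio Steiner cut is likewise $\Omega(\log n)$ on the grid.

**Running Times**

The algorithm uses shortest paths, linear programs of polynomial size, and submodular minimization. Its running time is a polynomial of large degree. We have not tried to optimize this degree or the constants in the ratios.

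## 2 Covering Planar Cuts

In this section we prove the covering theorem. We first treat cycles made of a shortest path and an almost shortest path, and then reduce arbitrary cycles to these.

### 2.1 Definitions

Let $G=(V,E_G)$ be a connected plane multigraph with positive capacities $u$ and a root node $r$. For $X\subseteq V$, let $u(X)$ be the capacity of the edges leaving $X$. A node set is *connected* if it induces a connected subgraph. A *region* is a set $X\subseteq V-r$ with connected complement. A *disk* is a nonempty connected region.

We call the vertices of the dual graph *points*; its faces are the nodes of $G$. We identify each edge with its dual and use its capacity as its length. Walks, paths and cycles are in the dual unless stated otherwise, and paths and cycles are simple. We write $|Q|$ for the length of a walk and $d(x,y)$ for the distance between points. A node *touches* a dual subgraph if, as a face, it is incident with one of its points.

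We use the following standard facts.

- The boundaries of disks are exactly the cycles. Every cut is an edge-disjoint union of cycles.
- The nodes touching a connected dual subgraph $\Gamma$ are connected through edges incident with points of $\Gamma$.
- The edges used an odd number of times by a closed walk $\gamma$ form a cut. Let $\mathrm{in}(\gamma)$ be its side avoiding $r$. Then $u(\mathrm{in}(\gamma))\le|\gamma|$. Adding closed walks modulo 2 corresponds to taking the symmetric difference $\oplus$ of these sides.

Break ties lexicographically so that shortest paths are unique, and call them *geodesics*. Subpaths of geodesics are geodesics, and the geodesics from one point form a tree. The *chord* of a walk $Q$ is the geodesic between its ends. The *lens* $L(Q)$ is $\mathrm{in}(\gamma)$, where $\gamma$ consists of $Q$ and its chord. Thus $u(L(Q))\le 2|Q|$.

**Theorem 2.1** There is an absolute constant $\alpha$ with the following property. Given a connected planar graph with positive capacities and a root $r$, one can construct in polynomial time a family of disks such that every $U\subseteq V-r$ is contained in a union of members $W_1,\dots,W_s$ with $\sum_j u(W_j)\le\alpha\,u(U)$.

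**Corollary 2.2** In such a graph, let $f$ be a monotone subadditive function on subsets of $V-r$ with $f(\emptyset)=0$, given by a value oracle. The minimum of $u(U)/f(U)$ over sets with $f(U)>0$ can be approximated within $\alpha$ in polynomial time.

*Proof:* For the cover of an optimal $U$ we have $f(U)\le\sum_j f(W_j)$. So the best member of the family has ratio at most $\alpha u(U)/f(U)$. ∎

If all terminal sets contain $r$, taking $f(U)$ to be the total demand of the sets meeting $U$ gives the minimum-ratio Steiner cut problem.

To prove the theorem it suffices to construct a family $\mathcal W$ of arbitrary subsets of $V-r$. Indeed, we can replace each member by its connected components, and then add to each component those components of its complement that avoid $r$. This produces disks and does not increase the total capacity.

Let $\mathrm{cov}(U)$ be the least total capacity of members of $\mathcal W$ covering $U$. It is monotone and subadditive, so $\mathrm{cov}(X\oplus Y)\le \mathrm{cov}(X)+\mathrm{cov}(Y)$.

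We start by putting in $\mathcal W$ all *quadrilaterals*. These are the sets $\mathrm{in}(\gamma)$, where $\gamma$ has at most four pieces, each a geodesic or a single edge. The other members are defined next.

### 2.2 Almost shortest paths

The first lemma does not need planarity. Consider a graph with nonnegative capacities $w$ and disjoint nonempty node sets $A$ and $B$. Call $X$ *admissible* if $A\subseteq X\subseteq V\setminus B$. For admissible $U$ and $E$, let $\mathrm{out}(U,E)$ be the capacity of the edges from $U\setminus E$ to $V\setminus U$. This is the part of the boundary of $U$ that sticks out of $E$.

**Lemma 2.3** Suppose that $w(X)\ge b$ for every admissible $X$. In polynomial time one can find at most $|V|$ admissible sets such that, for every admissible $U$, one of them, $E$, satisfies
$$\mathrm{out}(U,E)+w(E)\le 2w(U)-b/2. \tag{1}$$

*Proof:* The quantity $w(U)-\mathrm{out}(U,E)$ is the capacity from $U\cap E$ to $V\setminus U$. Every edge leaving $U\cap E$ leaves $U$ or leaves $E$, and $U\cap E$ is admissible. Hence
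$$\mathrm{out}(U,E)+\mathrm{out}(E,U)\le w(U)+w(E)-b.$$

Let $M(U,E)$ be the left side of (1) minus the right side. Then $M(U,E)+M(E,U)\le0$. Against any distribution of $U$, an independent $E$ with the same distribution therefore gives expected payoff at most zero. By the minimax theorem, some distribution of $E$ gives expected payoff at most zero against every $U$.

Let $p_v=\Pr[v\in E]$ and $\|p\|=\sum_{vv'}w(vv')|p_v-p_{v'}|$. Since $\|p\|\le\mathbb E\,w(E)$, we obtain
$$\sum_{v\in U,\;v'\notin U}w(vv')(1+p_v)\ \ge\ \|p\|+b/2\qquad\text{for every admissible }U. \tag{2}$$

By the max-flow min-cut theorem, (2) says that a flow of value $\|p\|+b/2$ can be sent from $A$ to $B$ when the arc $(v,v')$ has capacity $w(vv')(1+p_v)$. So a linear program of polynomial size finds some $p\in[0,1]^V$ that satisfies (2), equals 1 on $A$, and equals 0 on $B$.

Output the level sets $\{v:p_v\ge\theta\}$ for $0<\theta\le1$. For uniform $\theta$, the level set contains $v$ with probability $p_v$ and has expected capacity $\|p\|$. By (2), inequality (1) holds in expectation for each $U$, and hence for some level set. ∎

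We return to the plane. A *frame* is a triple $(P,A,B)$ in which $P$ is a geodesic with at least one edge, $A$ and $B$ are disjoint connected node sets, $r\in B$, and every edge of $P$ joins a node of $A$ to a node of $B$. A path $Q$ *fits* the frame if it has the same ends as $P$, forms a cycle with $P$, and satisfies $A\subseteq L(Q)\subseteq V\setminus B$.

**Lemma 2.4** Given a frame, one can construct in polynomial time a family of subsets of $V-r$ with the following property. Every path $Q$ that fits the frame has edge-disjoint subpaths $Q_j$ with
$$\sum_j|Q_j|\le |P|/2+3(|Q|-|P|),$$
such that $L(Q)$ is covered by the lenses $L(Q_j)$ and by members of total capacity at most $7|Q|$.

*Proof:* Put $b=|P|$. Let $w$ be zero on the edges of $P$ and equal to $u$ elsewhere. The boundary of an admissible set contains $P$ and has even degree at every point. Its remaining edges therefore contain a path between the ends of $P$. So every admissible set has $w$-capacity at least $b$, and Lemma 2.3 applies.

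For each set $E_0$ given by that lemma, let $E_1$ be the component of $E_0$ containing $A$. Let $E$ be the complement of the component of $V\setminus E_1$ containing $B$. Then $E$ is an admissible disk, $E\supseteq E_1$, and $w(E)\le w(E_0)$. Put in the family the disk $E$ and the lenses of all subpaths of its boundary cycle.

Now let $Q$ fit the frame. Put $U=L(Q)$ and $\eta=|Q|-b$, so that $w(U)=b+\eta$. Choose $E_0$ satisfying (1), that is,
$$\mathrm{out}(U,E_0)+w(E_0)\le 3b/2+2\eta. \tag{3}$$
In particular $w(E)\le2|Q|$.

We first bound the effect of discarding $I=E_0\setminus E_1$. We have $w(I)=w(E_0)-w(E_1)\le w(E_0)-b$. Let $c$ be the capacity from $U\cap I$ to $V\setminus U$. Since $U\setminus I$ is admissible,
$$b\le w(U\setminus I)\le w(U)-c+w(I).$$
Thus $c\le\eta+w(E_0)-b$. Together with (3) this gives
$$\mathrm{out}(U,E)\le\mathrm{out}(U,E_0)+c\le b/2+3\eta. \tag{4}$$

Let $Y$ be the component of $V\setminus(U\cup E)$ containing $B$. Call the components of $V\setminus(E\cup Y)$ *pockets*. The pockets and $E$ cover $U$.

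Consider a pocket $X$. It is adjacent to $Y$, because $V\setminus E$ is connected. By the definition of $Y$, every edge from $X$ to $Y$ starts in $U\setminus E$ and leaves $U$. So $X$ meets $U$. Since $U$ is connected, contains $A$ and avoids $Y$, the pocket is also adjacent to $E$.

It follows that $V\setminus X$ is the disjoint union of two connected sets: $Y$, and $E$ together with the other pockets. These two sets are adjacent along $P$, so $X$ is a disk. Along its boundary cycle, edges to $Y$ and edges to $E$ cannot alternate four times, since the two connected sets would then cross outside the cycle.

The boundary of $X$ therefore consists of two paths with common ends. The edges to $Y$ form a subpath $Q_X$ of $Q$. The edges to $E$ form a subpath $E_X$ of the boundary of $E$. Neither uses an edge of $P$. Hence $X=L(Q_X)\oplus L(E_X)$.

The paths $Q_X$ are edge-disjoint, and their total length is at most $\mathrm{out}(U,E)$, which is bounded in (4). The members of the family that we use have total capacity
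$$u(E)+\sum_X u(L(E_X))\le (w(E)+b)+2w(E)\le7|Q|. \qquad ∎$$

Next we specify polynomially many frames. Draw a loop at $r$ around an empty face. This adds to the dual a point $o$ of degree one, touched only by $r$. No cycle, and no geodesic between other points, passes through $o$.

Let $P$ be an oriented geodesic. Let $J$ be a path from a point of $P$ to $o$ that consists of at most two geodesics and meets $P$ only at its start. Define two node sets.

- $A$ consists of the faces on the left of the edges of $P$, and all faces in the left angles at its internal points.
- $B$ consists of the corresponding faces on the right, and all faces at the points of $J$ other than its start. If $J$ starts at an end of $P$, we also include the faces in the angle there that runs from the right side of $P$ to $J$.

Whenever $(P,A,B)$ is a frame, we add the sets of Lemma 2.4 to $\mathcal W$. This completes the construction of $\mathcal W$.

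Suppose that a path $Q$ forms a cycle with $P$, and that $J$ meets this cycle only at its start. Orient $P$ so that $L(Q)$ is on its left. The path $J$ runs outside the cycle, because $o$ is outside. Hence $A\subseteq L(Q)\subseteq V\setminus B$. Consecutive faces around a point are equal or adjacent in $G$, so $A$ and $B$ are connected. Also $r\in B$. Thus $(P,A,B)$ is a frame and $Q$ fits it.

In the rest of this section, the walks whose lenses we cover avoid $o$.

**Lemma 2.5** Every walk $Q$ from $x$ to $y$ has subwalks $Q_j$, not necessarily disjoint, such that
$$\sum_j|Q_j|\le |Q|/2+3(|Q|-d(x,y)),\qquad \mathrm{cov}(L(Q))\le 9|Q|+\sum_j\mathrm{cov}(L(Q_j)).$$

*Proof:* Suppose first that $Q$ is a path. Let $P_1$ be the geodesic from $x$ to $o$, let $z$ be the last point of $Q$ on $P_1$, and let $P_2$ be the geodesic from $z$ to $y$. Split the part of $Q$ before $z$ at all its points on $P_1$. Split the part after $z$ at all its points on $P_2$.

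The chord of each piece is a subpath of $P_1$ or of $P_2$. Therefore $L(Q)$ is the symmetric difference of the lenses of the pieces and the inside of the geodesic triangle $xyz$. The latter is a member of $\mathcal W$ of capacity at most $2|Q|$.

A piece equal to its chord has an empty lens. Every other piece forms a cycle with its chord, and fits one of our frames:

- For a piece before $z$, let $J$ be the part of $P_1$ from the chord to $o$.
- For a piece after $z$, let $J$ be the path from the chord to $o$ in the tree formed by $P_2$ and the part of $P_1$ from $z$ to $o$. The internal points of the piece avoid this tree.

Apply Lemma 2.4 to these pieces. The chords of all pieces have total length between $d(x,y)$ and $|Q|$. Summing gives both inequalities, with edge-disjoint subpaths $Q_j$.

A general walk is a path $Q^\circ$ with closed subwalks inserted at its points, of total length $\Lambda=|Q|-|Q^\circ|$. Take the subpaths just obtained for $Q^\circ$, and reinsert the closed subwalks at their internal points. Add all the closed subwalks themselves to the list. The lenses in this list cover the lenses of the old subpaths, and they cover $L(Q)\oplus L(Q^\circ)$. The total length has grown by at most $2\Lambda$, while the permitted length has grown by $7\Lambda/2$. ∎

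### 2.3 From flat polygons to arbitrary cuts

A *polygon* is a sequence of points, its *corners*, joined by geodesics, its *sides*. An *interval* is the part between two corners. The *excess* of a polygon is its length minus the distance between its ends. By the triangle inequality, it is at least the sum of the excesses of any intervals that share no side.

A polygon is *flat* if every interval has length at most $17/16$ times the distance between its ends.

**Lemma 2.6** Every flat polygon $\Pi$ satisfies $\mathrm{cov}(L(\Pi))\le42|\Pi|$.

*Proof:* We use induction on length over the finitely many intervals of a given flat polygon, all of which are flat. Length zero is trivial. Otherwise Lemma 2.5 gives subwalks $Q_j$ of total length at most $(1/2+3/16)|\Pi|\le\frac34|\Pi|$.

A subwalk inside one side has an empty lens. Any other $Q_j$ consists of a geodesic, an interval $\Pi_j$ (possibly a single corner), and a geodesic. Then $L(Q_j)\oplus L(\Pi_j)$ is a quadrilateral of capacity at most $2|Q_j|$. By induction,
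$$\mathrm{cov}(L(\Pi))\le 9|\Pi|+(2+42)\cdot\tfrac34|\Pi|=42|\Pi|. \qquad ∎$$

For a walk $Q$ from $x$ to $y$, define $\Phi(Q)=2|Q|-d(x,y)$.

**Lemma 2.7** There is an absolute constant $c$ such that $\mathrm{cov}(L(Q))\le c\,\Phi(Q)$ for every walk $Q$.

*Proof:* We use induction on the number of edges. A walk with no edges has an empty lens.

The two ends of $Q$ define a flat polygon. Choose an inclusion-maximal subsequence of the points of $Q$ that contains both ends and defines a flat polygon $\Pi$. Each side of $\Pi$ is the chord of a subwalk of $Q$. Call a side of length $a$ *coarse* if this subwalk has an edge of length at least $a/3$, and *fine* otherwise.

We will split $Q$ at the corners of $\Pi$. In addition, within some sides we will either remove one edge or split at one more point. Let $Q_j$ be the resulting subwalks, and let $\rho$ be the total length of the removed edges. Let $\Pi'$ be the walk formed by the chords of the $Q_j$ and the removed edges. Then $|\Pi'|\ge|\Pi|\ge d(x,y)$, and
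$$\Delta:=\Phi(Q)-\sum_j\Phi(Q_j)=\rho+|\Pi'|-d(x,y).$$
We claim that this can be done so that every $Q_j$ has fewer edges than $Q$, and $\Delta\ge|\Pi|/272$.

*Case 1: the coarse sides have total length at least $|\Pi|/2$.* There is a coarse side, since a side of length zero is coarse. For each coarse side, remove a longest edge of its subwalk. Then $\Delta\ge\rho\ge|\Pi|/6$.

*Case 2: the fine sides have total length more than $|\Pi|/2$.* Consider a fine side of length $a$. Its subwalk has a point $z$ whose distance from the first end is between $a/3$ and $2a/3$. So $z$ is at distance at least $a/3$ from both ends.

By maximality, inserting $z$ as a corner creates an interval $I$ that violates flatness. This interval contains a side incident with $z$, so $|I|\ge a/3$. Its excess is more than $|I|/17$. Let $\hat I$ be the smallest interval of $\Pi$ that spans $I$. It contains the fine side, and $|\hat I|\le|I|+a\le4|I|$. Thus, after $z$ is inserted, $\hat I$ has excess at least $1/68$ of its original length.

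The intervals $\hat I$ cover all fine sides. A minimal subfamily with the same union splits into two families, in each of which no two intervals share a side. One of the two has total length at least $|\Pi|/4$. Split $Q$ at the points $z$ belonging to that family. Then $\Pi'$ has excess at least $|\Pi|/272$, which proves the claim.

The lens $L(Q)$ is the symmetric difference of $L(\Pi)$, the lenses $L(Q_j)$, and at most one quadrilateral for each side of $\Pi$. These quadrilaterals have total capacity at most $|\Pi|+|\Pi'|\le2|\Pi|+\Delta$. By Lemma 2.6 and induction,
$$\mathrm{cov}(L(Q))\le44|\Pi|+\Delta+c\sum_j\Phi(Q_j)\le c\,\Phi(Q)$$
for $c=44\cdot272+1$. ∎

*Proof of Theorem 2.1:* Decompose the boundary of $U$ into edge-disjoint cycles $C$. Then $U$ is the symmetric difference of the sets $\mathrm{in}(C)=L(C)$, and $\Phi(C)=2|C|$. Lemma 2.7 gives $\mathrm{cov}(U)\le2c\,u(U)$. ∎

## 3 Steiner Multicuts

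In this section we derive the approximation algorithm from the covering theorem. We are given $k$ terminal sets, each with at least two nodes. An edge set *separates* a terminal set if, after its removal, the set does not lie in one component. Let OPT be the least capacity of an edge set that separates all terminal sets.

**Theorem 3.1** Given an undirected planar graph with nonnegative edge capacities and $k\ge2$ terminal sets, one can find in deterministic polynomial time a Steiner multicut of capacity $O(\log k)\cdot\mathrm{OPT}$. For any $0<\epsilon\le1/2$, one can separate all but $\epsilon k$ of the sets with capacity $O(\log(1/\epsilon))\cdot\mathrm{OPT}$.

We may delete the edges of capacity zero, discard the sets that are already separated, and treat each component on its own. So assume that $G$ is connected and has positive capacities. Fix an embedding and an arbitrary root $r$. The theorem will follow by repeating the next lemma.

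**Lemma 3.2** Given a number $Z\ge\mathrm{OPT}$, one can find in polynomial time an edge set of capacity $O(Z)$ that separates at least $k/4$ of the sets.

We will use prize-collecting clustering, due to Bateni, Hajiaghayi and Marx, in the following form.

**Lemma 3.3** [2, 1] Given a graph with nonnegative edge lengths and nonnegative vertex potentials, one can find in polynomial time a subgraph $F$ whose length is at most twice the total potential, and which has the following property. For every subgraph $H$ there is a set $D$ of vertices, of total potential at most the length of $H$, such that any two vertices outside $D$ that are connected in $H$ are connected in $F$.

### 3.1 The algorithm

Put $\pi=Z/k$. The algorithm for Lemma 3.2 has three steps.

**Step 1: enclosing.** Initially all terminal sets are *free*. Let $\nu(X)$ be the number of free sets contained in $X$. A region $X$ is *dense* if $\nu(X)\ge1$ and
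$$u(X)\le32\alpha\pi\,\nu(X).$$
While a dense region exists, choose an inclusion-minimal one and buy its boundary. *Assign* to it the free sets that it contains; they cease to be free. Section 3.3 shows how to find these regions. The step costs at most $32\alpha Z$.

Each component of a chosen region is a disk, and we call its boundary cycle a *wall*. An assigned set $S$ is either separated by the bought edges or lies in one component of its region. In the second case, let $W(S)$ be the wall of that component.

**Step 2: joining.** For each set $S$ that has a wall, add potential $4\pi$ to one point of $W(S)$. Apply Lemma 3.3 to the dual graph with the bought edges given length zero, and buy the resulting subgraph $F$. This costs at most $8Z$. Let $K$ be the dual subgraph formed by all edges bought so far. From now on we use the original lengths again.

**Step 3: choosing among candidates.** We list polynomially many cuts, of two kinds.

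The first kind comes from Theorem 2.1. For each of the following node sets $R$, contract $R$ to a single node, take that node as the root, and list the disks given by the theorem:

1. $R=\{r\}$;
2. for each wall, the nodes that are outside it or touch it;
3. for each component $\Gamma$ of $K$, the nodes that touch $\Gamma$.

Each $R$ is connected, so the contracted graph is planar. In $G$, each listed set is connected, has connected complement, and avoids its $R$.

The second kind are *sectors*. For each component $\Gamma$ of $K$, fix a base point in $\Gamma$. For each point $x$, fix a walk $\tau(x)$ that follows a shortest path from $x$ to $\Gamma$ and then runs inside $\Gamma$ to the base point. A sector is the cut defined by a closed walk consisting of $\tau(x)$ reversed, the geodesic from $x$ to a point $y$, an edge $yx'$, and $\tau(x')$.

The *price* of a candidate is the capacity of its edges outside $K$. A candidate *splits* a set if the set has nodes on both of its sides. Mark the sets separated by $K$. While fewer than $k/4$ sets are marked, buy the candidate with the least price per unmarked set that it splits, and mark those sets.

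### 3.2 Analysis

**Lemma 3.4** There are candidates of total price at most $(8\alpha+6)Z$ such that at least $k/2$ sets are separated by $K$ or split by one of these candidates.

*Proof:* Let $O$ be an optimal multicut. Decompose the boundary of each component of $G-O$ into cycles. These cycles have total length at most $2Z$. Every terminal set $S$ is split by one of the components, and hence, by parity, by one of the cycles. Fix such a cycle $C(S)$.

Apply the guarantee of Lemma 3.3 to the union $H$ of $O$ and all walls. Its length in Step 2 is at most $Z$. So at most $Z/(4\pi)=k/4$ sets placed their potential in the exceptional set $D$. We give up these sets. We also set aside those separated by $K$.

Fix a cycle $C$ and consider the remaining sets with $C(S)=C$. We divide them into three classes and select candidates for each class. Every set will be split by a selected sector or will meet a selected disk $E$. In the second case $E$ either splits the set or contains it. We will show that
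$$\text{each selected disk }E\text{ contains at most }\frac{u(E)}{32\alpha\pi}\text{ sets of its class.} \tag{5}$$
For this it suffices to find a moment of Step 1 at which all those sets are free and $E$ is a region that is not dense.

*Class 1: $S$ was never assigned.* Cover $\mathrm{in}(C)$ by disks listed for $R=\{r\}$, of total capacity at most $\alpha|C|$. Every set of the class meets one of them. At the end of Step 1 these sets are free and no region is dense, so (5) holds.

*Class 2: $W(S)$ and $C$ have no common point.* If the class is nonempty, let $S_0$ be a member that was assigned first, and let $X_0$ be its region. The cycle $C$ splits $S_0$, which lies in the disk bounded by $W(S_0)$. So $C$ runs strictly inside this wall. Hence $\mathrm{in}(C)$ avoids the set $R$ of nodes that are outside the wall or touch it.

Cover $\mathrm{in}(C)$ by disks listed for this $R$, of total capacity at most $\alpha|C|$. Each of them is a region properly contained in $X_0$. Just before $X_0$ was chosen, all sets of the class were free, and no such region was dense. This gives (5).

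*Class 3: $W(S)$ meets $C$.* Suppose that the class is nonempty. The points carrying the potentials of its sets are connected in $H$ and lie outside $D$. So all their walls belong to one component $\Gamma$ of $K$, and $\Gamma$ meets $C$.

Cut $C$ into pieces, starting at a point $x_1$ of $\Gamma$. If $x_i\notin\Gamma$, let $Q_i$ be the longest path along $C$ that starts at $x_i$ and has length less than $d(x_i,\Gamma)$. If $x_i\in\Gamma$, let $Q_i$ have no edges. The $i$th piece consists of $Q_i$ and the next edge of $C$, and ends at $x_{i+1}$. No $Q_i$ can reach $\Gamma$ from outside, so the last piece ends exactly at $x_1$. The $i$th piece has length at least $d(x_i,\Gamma)$.

For each piece, select the sector formed by $\tau(x_i)$, the chord of $Q_i$, the last edge of the piece, and $\tau(x_{i+1})$. The total price of these sectors is at most
$$|C|+2\sum_i d(x_i,\Gamma)\le3|C|.$$

Let $\gamma_i$ be the closed walk formed by $Q_i$ and its chord. Modulo 2, the cycle $C$ is the sum of the sectors and the $\gamma_i$. So every set of the class is split by a sector or by some $\gamma_i$.

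A nontrivial $\gamma_i$ stays at distance less than $d(x_i,\Gamma)$ from $x_i$, and so is disjoint from $\Gamma$. The set $R$ of nodes touching $\Gamma$ therefore lies on one side of $\gamma_i$. Cover the other side by disks listed for this $R$. Over all $i$, their total capacity is at most $\alpha\sum_i|\gamma_i|\le2\alpha|C|$.

Suppose that one of these disks $E$ contains sets of the class. Let $S_0$ be one of them that was assigned first, and let $X_0$ be its region. The set $E$ is connected, contains $S_0$, and has no node touching $W(S_0)\subseteq\Gamma$. So $E$ is properly contained in $X_0$. In particular it avoids $r$ and is a region. Just before $X_0$ was chosen, $E$ was not dense, and all sets of the class inside $E$ were free. This proves (5) for the last class.

Now sum over the cycles. The selected disks have total capacity at most $4\alpha\cdot2Z=8\alpha Z$, and the selected sectors have total price at most $6Z$. By (5), at most $8\alpha Z/(32\alpha\pi)=k/4$ sets are contained in a disk selected for their class. We gave up at most $k/4$ sets earlier. Every other set is separated by $K$ or split by a selected candidate. ∎

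*Proof of Lemma 3.2:* While fewer than $k/4$ sets are marked, the candidates of Lemma 3.4 split at least $k/4$ unmarked sets. So Step 3 always pays at most $4(8\alpha+6)Z/k$ per newly marked set. Its total cost is $O(Z)$, as is that of the first two steps. All marked sets are separated by the bought edges. ∎

*Proof of Theorem 3.1:* Try every $Z$ that is a power of two times the smallest capacity, up to twice the total capacity. Keep the cheapest run that separates a quarter of the sets. One trial has $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$, so this run costs $O(\mathrm{OPT})$.

Repeat on the original graph with the sets that remain; their optimum is at most OPT. After $j$ rounds at most $(3/4)^jk$ sets remain. Both statements follow. ∎

### 3.3 Computing the dense regions

We first show how to test whether a region $Y$ contains a dense region. The function $u(X)-32\alpha\pi\nu(X)$ is submodular. For each free set $S\subseteq Y$, minimize it over $S\subseteq X\subseteq Y$, which takes polynomial time [8]. If all minima are positive, there is no dense region in $Y$.

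Otherwise take a minimizer $X$ with value at most zero, and add to it the components of $V\setminus X$ that avoid $r$. This does not increase $u$ or decrease $\nu$. The result stays in $Y$, because $V\setminus Y$ is connected and contains $r$. So it is a dense region.

Start with $Y=V-r$. Given a dense region $X$, test the regions $X-v$ for all $v\in X$ adjacent to $V\setminus X$. Every region properly contained in $X$ omits such a node, since its complement is connected. Thus we either find a smaller dense region or verify that $X$ is minimal. Each chosen region is assigned at least one set, so Step 1 chooses at most $k$ regions.

## 4 Steiner Flows in the Grid

In this section we show that Theorem 3.1 cannot be proved by comparison with Steiner flows. Let $\phi^*$ be the maximum total value of a fractional packing of trees, each spanning some terminal set, that respects the capacities. By duality, $\phi^*$ is the minimum of $\sum_e u(e)\ell(e)$ over nonnegative lengths $\ell$ under which every such tree has length at least 1.

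It is known that $\mathrm{OPT}=O(\log T\log k)\,\phi^*$ in all graphs [9]. Like the lower bound for routing on meshes in [13], our example places demands at logarithmically many scales.

**Theorem 4.1** For infinitely many $n$, the $n$-node square grid with unit capacities has $k=n^{\Theta(1)}$ terminal sets for which $\mathrm{OPT}=\Omega(\log^2n)\,\phi^*$.

*Proof:* Let $h\ge4$. Let $M$ be a power of two such that $m=M^2$ satisfies $h\le m<4h$. Take the $N\times N$ grid with $N=M8^h$. For each scale $i=1,\dots,h$, put
$$a=4^i,\qquad q=2^{2h-i},\qquad s=aq.$$
Then $aq^2=16^h$ and $s\le N/2$.

Partition the grid into $s\times s$ *blocks*, and group them into square *windows* of $m$ blocks. Define a terminal set for every window, every choice of $m/2$ of its blocks, and every shift $\sigma\in\mathbb Z_a^2$. It consists of the nodes in the chosen blocks whose coordinates are congruent to $\sigma$ modulo $a$. Both $n$ and $k$ are $2^{\Theta(h)}$.

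Each set has $mq^2/2$ nodes, at mutual distances at least $a$. Doubling a tree gives a tour, so a tree spanning the set has at least $mq^2a/4=m16^h/4$ edges. The grid has fewer than $2N^2$ edges. Therefore
$$\phi^*\le\frac{8N^2}{m16^h}. \tag{6}$$

As in Lemma 3.4, there are dual cycles of total length at most $2\,\mathrm{OPT}$ such that every set is split by one of them. Fix a scale. Call a cycle *short* if its length is at most $s$, and *long* otherwise.

A cycle visits the outer face at most once, so its edges lie along one curve in the grid. A long cycle of length $p$ therefore has edges inside $O(p/s)$ windows. Call these windows *spoiled*. There are $O(\mathrm{OPT}/s)$ of them.

A short cycle of length $p<N$ leaves some row and some column uncut. These lie on one side; call the other side *small*. Every row and every column meeting the small side contains a cut edge. As the small side is connected, it lies in a $p\times p$ box and meets at most four blocks. Its nodes thus account for at most $\min(4a^2,p^2)$ pairs of a block and a shift.

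Consider an unspoiled window and a shift. More than $m/2$ of the blocks must contain a node with that shift on the small side of a short cycle. Otherwise the remaining blocks would give an unsplit terminal set. There are $N^2/(ms^2)$ windows, so
$$\sum_C\min(4a^2,|C|^2)\ \ge\ \frac{ma^2}{2}\left(\frac{N^2}{ms^2}-O(\mathrm{OPT}/s)\right).$$
Dividing by $a$ gives
$$\sum_C\min(4a,|C|^2/a)+O(m/q)\cdot\mathrm{OPT}\ \ge\ \frac{N^2}{2\cdot16^h}.$$

Sum this inequality over the $h$ scales. For a fixed cycle, the minima form two geometric series with sum $O(|C|)$. Also $\sum_i m/q\le2m/2^h=O(1)$. Hence $\mathrm{OPT}=\Omega(hN^2/16^h)$. Comparing with (6), we get $\mathrm{OPT}/\phi^*=\Omega(hm)=\Omega(\log^2n)$. ∎

**Corollary 4.2** On the same grids there are terminal sets with unit demands for which the minimum ratio of cut capacity to separated demand is $\Omega(\log n)$ times the value of the maximum concurrent Steiner flow.

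*Proof:* Let $g$ be the largest such gap over the nonempty subfamilies of the sets above. A subfamily of $j$ sets has concurrent flow value at most $\phi^*/j$. So some cut separates sets of this subfamily at a cost of at most $g\phi^*/j$ each. Choosing such cuts greedily, as in [12], gives $\mathrm{OPT}\le g\phi^*(1+\ln k)$. Theorem 4.1 now implies $g=\Omega(\log n)$. ∎
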